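# A Short Proof of the PAC Bound for Usable Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Xu, Zhao, Song, Stewart and Ermon (2020), which bounds the estimation error of predictive $\mathcal V$-information by a Rademacher complexity. The standard proof combines two separate arguments, McDiarmid's inequality and symmetrization with a ghost sample. We replace both by a single one-sample inequality, which follows from convexity and Taylor's formula, and iterate it. The theorem is recovered with the same constants and half the failure probability. At the original failure probability, the same inequality halves the complexity term. It also yields the finite-sample guarantee for structure learning.

## 1 Introduction

A measure of information is useful in machine learning only if it can be computed from a finite sample. Consider a learner who fits two models for a label, one with the input and one without, and reports the gap between their training log-likelihoods. Both models can overfit, so the gap need not reflect the population. Theorem 1 of Xu et al. (2020) shows that the gap is close to its population value, the *predictive $\mathcal V$-information*, when the model family has small Rademacher complexity.

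Their proof follows Bartlett and Mendelson (2002). McDiarmid's inequality shows that the largest deviation between empirical and true log-likelihoods is close to its mean. A separate symmetrization argument then bounds this mean, by pairing the data with a ghost sample and swapping the pairs at random. The shortest proof we know quotes the resulting uniform deviation bound from a textbook, which moves both arguments into the citation.

We do the two jobs in one step. We track a potential that starts at the Rademacher complexity and ends at the largest deviation, trading one randomly signed term for one centered data point at a time. A trade does not increase the potential on average, because of the identity

$$v-\mathbb E v=\tfrac12(2v)+\tfrac12\,\mathbb E[-2v].$$

The outcome of a trade also lies in a short interval, so the potential is unlikely to rise by much. The full proof is in Appendices A.1–A.3. Its only outside ingredients are Fubini's theorem, Taylor's formula and Markov's inequality.

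## 2 Definitions and Notations

The first two definitions are those of Xu et al. (2020). Let $X,Y$ take values in $\mathcal X,\mathcal Y$. The symbol $\varnothing\notin\mathcal X$ stands for the absence of side information. A model $f$ assigns a density $f[x]$ on $\mathcal Y$ to each $x\in\mathcal X\cup\{\varnothing\}$.

**Definition 1 (Predictive family).** A nonempty set $\mathcal V$ of models is a *predictive family* if it satisfies *optional ignorance*: whenever a density $P$ is a value of some $f\in\mathcal V$, the constant model with value $P$ belongs to $\mathcal V$.

Write $z=(x,y)$ for a draw from $(X,Y)$, and let $\mathcal D=(z_1,\dots,z_N)$ consist of i.i.d. draws. For a bounded function $g$, put $\bar g=\mathbb E g(z)$ and $\hat g=\frac1N\sum_i g(z_i)$. Define

$$\mathcal G_{\mathcal V}=\{(x,y)\mapsto\log f[x](y): f\in\mathcal V\},\qquad \mathcal G_\varnothing=\{(x,y)\mapsto\log f[\varnothing](y): f\in\mathcal V\}.$$

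Optional ignorance gives $\mathcal G_\varnothing\subseteq\mathcal G_{\mathcal V}$.

**Definition 2 ($\mathcal V$-information).** The predictive $\mathcal V$-entropies are $H_{\mathcal V}(Y)=-\sup_{\mathcal G_\varnothing}\bar g$ and $H_{\mathcal V}(Y\mid X)=-\sup_{\mathcal G_{\mathcal V}}\bar g$. Their difference and its empirical version are

$$I_{\mathcal V}(X\to Y)=\sup_{\mathcal G_{\mathcal V}}\bar g-\sup_{\mathcal G_\varnothing}\bar g,\qquad \hat I_{\mathcal V}(X\to Y;\mathcal D)=\sup_{\mathcal G_{\mathcal V}}\hat g-\sup_{\mathcal G_\varnothing}\hat g.\tag{1}$$

We abbreviate these to $I$ and $\hat I$.

**Definition 3 (Rademacher complexity).** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the draws. For a class $\mathcal H$ of functions, set

$$\mathfrak R_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{i=1}^N\sigma_ih(z_i)\Big|,\qquad \mathfrak R^+_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_ih(z_i).$$

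The first is the complexity used by Xu et al. We have $\mathfrak R_N^+(\mathcal H)\le\mathfrak R_N(\mathcal H)=\mathfrak R_N^+(\mathcal H\cup-\mathcal H)$.

As in the original proof, the functions and suprema that occur are taken to be measurable. For the suprema this is automatic if the class is countable, or depends continuously on a parameter in a separable metric space.

## 3 Properties of the Rademacher Potential

Fix $b>0$ and a nonempty class $\mathcal H$ of functions with values in $[-b,b]$. We regard a data point $z$ as the vector $v_z=(h(z))_{h\in\mathcal H}$. Its mean is $\mu=(\bar h)_{h\in\mathcal H}$, and $\|v_z\|_\infty\le b$.

**Definition 4 (Rademacher potential).** For a bounded vector $u=(u_h)_{h\in\mathcal H}$ and an integer $k\ge0$, let

$$r_k(u)=\mathbb E\sup_{h\in\mathcal H}\Big[u_h+2\sum_{i=1}^k\sigma_ih(z_i)\Big].$$

The signs and draws are integrated out, so $r_k$ is a deterministic function. Intuitively, $u$ records the data seen so far, and $k$ counts the points still to come. Potentials of this form come from online learning (Rakhlin et al., 2012; see Section 6).

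### 3.1 Elementary Properties

**Proposition 1.** *The potential has the following properties.*

1. **Endpoints:** $r_0(u)=\sup_h u_h$ *and* $r_N(0)=2N\mathfrak R_N^+(\mathcal H)$.
2. **Recursion:** $r_{k+1}(u)=\frac12\mathbb E_z\, r_k(u+2v_z)+\frac12\mathbb E_z\, r_k(u-2v_z)$.
3. **Convexity:** $r_k(\mathbb EU)\le\mathbb E\,r_k(U)$ *for a bounded random vector $U$, with $\mathbb EU$ taken coordinatewise.*
4. **Lipschitz continuity:** $|r_k(u)-r_k(u')|\le\|u-u'\|_\infty$.

### 3.2 On trading a random sign for a data point

The next inequality involves a single draw $z$. It takes the place of both symmetrization and McDiarmid's inequality.

**Proposition 2.** *For every bounded $u$, every $k\ge0$ and every $\lambda>0$,*

$$\mathbb E_z\exp\big(\lambda\, r_k(u+v_z-\mu)\big)\le\exp\big(\lambda\, r_{k+1}(u)+\lambda^2b^2/2\big).\tag{2}$$

After $N$ applications of (2), the centered data are inside the exponential on the left. Only the number $r_N(0)$ remains on the right.

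## 4 PAC Guarantees for $\mathcal V$-information Estimation

**Theorem 1.** *Let $\mathcal V$ be a predictive family with $\log f[x](y)\in[-B,B]$ for all $f\in\mathcal V$, $x\in\mathcal X$ and $y\in\mathcal Y$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|I_{\mathcal V}(X\to Y)-\hat I_{\mathcal V}(X\to Y;\mathcal D)\big|\le4\mathfrak R_N(\mathcal G_{\mathcal V})+2B\sqrt{\frac{2\log(1/\delta)}N}.$$

Theorem 1 of Xu et al. (2020) asserts this inequality, under the same hypothesis, with probability at least $1-2\delta$ for $\delta\in(0,1/2)$. It therefore follows at full strength. We do not need the suprema in (1) to be attained.

Overfitting raises both empirical suprema in (1), and they enter with opposite signs. At the original confidence level, we can use this to pay for the complexity only once.

**Theorem 2.** *Under the hypothesis of Theorem 1, for every $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*

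$$\big|I_{\mathcal V}(X\to Y)-\hat I_{\mathcal V}(X\to Y;\mathcal D)\big|\le2\mathfrak R^+_N(\mathcal G_{\mathcal V})+2B\sqrt{\frac{2\log(1/\delta)}N}.$$

## 5 Structure Learning with $\mathcal V$-information

Xu et al. derive their guarantee for directed Chow–Liu trees (their Theorem 2) from the lemmas behind their PAC bound. We check that it also follows from our argument.

Let $X_1,\dots,X_m$ be random variables, with $m\ge2$. Give the edge $i\to j$ the weight $H_{\mathcal V_j}(X_j)-H_{\mathcal V_{i,j}}(X_j\mid X_i)$. The family $\mathcal V_j$ for the marginal term is allowed to depend on $i$ as well. Let $\mathcal G_j$ and $\mathcal G_{i,j}$ be the log-likelihood classes in these two entropies.

The entropies are estimated from i.i.d. samples of sizes $N_j$ and $N_{i,j}$. Different samples may overlap. Let $C(T)$ be the total weight of a directed spanning tree $T$. Let $T^*$ maximize $C$, and let $\hat T$ maximize its empirical version $\hat C$.

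**Theorem 3.** *Suppose that all these families satisfy the hypothesis of Theorem 1, and let $0<\delta<\frac1{2m(m-1)}$. With probability at least $1-2m(m-1)\delta$, we have $C(\hat T)\ge C(T^*)-2(m-1)\varepsilon$, where*

$$\varepsilon=\max_{i\ne j}\Big\{2\mathfrak R_{N_{i,j}}(\mathcal G_{i,j})+2\mathfrak R_{N_j}(\mathcal G_j)+B\sqrt{2\log(1/\delta)}\,\big(N_j^{-1/2}+N_{i,j}^{-1/2}\big)\Big\}.$$

## 6 Related Work

**Rademacher bounds.** The uniform deviation bound that we obtain along the way (Lemma 1) is classical (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). Our contribution is its proof. Recent accounts still treat concentration and ghost-sample symmetrization as separate stages (Bandeira et al., 2026, Theorem 9.5).

Written out in full, that route needs Hoeffding's lemma, a Doob martingale with bounded increments, and Markov's inequality (McDiarmid, 1989), followed by the whole symmetrization argument. Our proof has the shape of the first stage alone, with the potential in place of the Doob martingale. The second stage shrinks to one line, inequality (3), and the expected uniform deviation never appears.

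The martingale method for norms of sums goes back to Yurinskii (1974), and replacing summands one at a time goes back to Lindeberg (1922). Meir and Zhang (2003) also control uniform deviations through exponential moments, allowing unbounded functions. Panchenko (2003) derives concentration from symmetrization together with Talagrand's inequality on the cube.

**Potentials in online learning.** The closest earlier idea is the conditional sequential Rademacher complexity of Rakhlin et al. (2012). It is an expected supremum of past losses plus twice a Rademacher sum over the future. Rakhlin and Sridharan (2015; 2016) use versions with a randomly drawn future. Definition 4 is of this type, and the idea is theirs.

They use such potentials to bound regret, and Rakhlin et al. justify each step by sequential symmetrization. We justify the step by a midpoint inequality and place the potential inside an exponential. The midpoint inequality is a one-point variant of the convexity step in classical symmetrization (Ledoux and Talagrand, 1991, Lemma 6.3), and may well be folklore. We have not seen the combined argument elsewhere.

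**Estimating minimal risks.** One tail of a minimal empirical risk is controlled by a single fixed minimizer of the true risk. This is standard; see, for example, Wu and Yang (2026). Theorem 2 applies this observation to a difference of two minimal risks.

## 7 Conclusion

We proved the PAC bound for $\mathcal V$-information by iterating one inequality about one data point. The argument uses only the convexity and Lipschitz continuity of an expected supremum. It also gives a smaller complexity term and the guarantee for directed trees.

## A Proofs

If $B=0$, every log-likelihood vanishes and the theorems are trivial. We therefore assume $B>0$.

### A.1 Proof of Proposition 1

Property 1 is the definition. Property 2 follows by conditioning on the last sign and the last draw. Property 3 holds because a supremum of expectations is at most the expectation of the supremum. Property 4 holds because changing every term by at most $\|u-u'\|_\infty$ changes a supremum by at most that amount. ∎

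### A.2 Proof of Proposition 2

Let $W=r_k(u+v_z-\mu)$. The vector $u+v_z-\mu$ is the midpoint of $u+2v_z$ and $u-2\mu=\mathbb E[u-2v_z]$. Convexity, used twice, and the recursion give

$$\mathbb EW\le\tfrac12\mathbb E\,r_k(u+2v_z)+\tfrac12r_k(u-2\mu)\le\tfrac12\mathbb E\,r_k(u+2v_z)+\tfrac12\mathbb E\,r_k(u-2v_z)=r_{k+1}(u).\tag{3}$$

By Lipschitz continuity, $W$ lies within $b$ of the constant $r_k(u-\mu)$.

We finish with the usual proof of Hoeffding's (1963) lemma. The function $\psi(\lambda)=\log\mathbb Ee^{\lambda W}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EW$. Its second derivative is the variance of $W$ under the law reweighted by $e^{\lambda W}/\mathbb Ee^{\lambda W}$. This variance is at most $b^2$, since $W$ lies within $b$ of a constant. Taylor's formula and (3) give $\psi(\lambda)\le\lambda r_{k+1}(u)+\lambda^2b^2/2$. ∎

### A.3 Proof of Theorem 1

We first iterate Proposition 2.

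**Lemma 1.** *Let $\mathcal H$ be a nonempty class of functions with values in $[-b,b]$, and let $\Delta=\sup_{h\in\mathcal H}(\hat h-\bar h)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta\le2\mathfrak R_N^+(\mathcal H)+b\sqrt{2\log(1/\delta)/N}.$$

*Proof.* Put $S_j=\sum_{i\le j}(v_{z_i}-\mu)$, so that $S_0=0$ and $r_0(S_N)=N\Delta$. For $1\le j\le N$, condition on $z_1,\dots,z_{j-1}$ and apply (2) with $u=S_{j-1}$ and $k=N-j$. This gives

$$\mathbb Ee^{\lambda r_{N-j}(S_j)}\le e^{\lambda^2b^2/2}\,\mathbb Ee^{\lambda r_{N-j+1}(S_{j-1})}.$$

Chaining these $N$ inequalities, we obtain

$$\mathbb Ee^{\lambda N\Delta}\le e^{N\lambda^2b^2/2}\,e^{\lambda r_N(0)}=\exp\big(N\lambda^2b^2/2+2\lambda N\mathfrak R_N^+(\mathcal H)\big).$$

For $t>0$, Markov's inequality with $\lambda=t/b^2$ gives $\Pr(\Delta>2\mathfrak R_N^+(\mathcal H)+t)\le e^{-Nt^2/(2b^2)}$. Take $t=b\sqrt{2\log(1/\delta)/N}$. ∎

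*Proof of Theorem 1.* Apply Lemma 1 with $\mathcal H=\mathcal G_{\mathcal V}\cup-\mathcal G_{\mathcal V}$ and $b=B$. Then $\Delta=\sup_{\mathcal G_{\mathcal V}}|\hat g-\bar g|$ and $\mathfrak R_N^+(\mathcal H)=\mathfrak R_N(\mathcal G_{\mathcal V})$.

Since $\mathcal G_\varnothing\subseteq\mathcal G_{\mathcal V}$, each of the two suprema in (1) changes by at most $\Delta$ when $\bar g$ is replaced by $\hat g$. Hence, with probability at least $1-\delta$,

$$|I-\hat I|\le2\Delta\le4\mathfrak R_N(\mathcal G_{\mathcal V})+2B\sqrt{2\log(1/\delta)/N}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $(\mathcal A,\mathcal B)$ be either $(\mathcal G_{\mathcal V},\mathcal G_\varnothing)$ or $(\mathcal G_\varnothing,\mathcal G_{\mathcal V})$. The quantity

$$D=\Big(\sup_{\mathcal A}\hat g-\sup_{\mathcal A}\bar g\Big)-\Big(\sup_{\mathcal B}\hat g-\sup_{\mathcal B}\bar g\Big)$$

equals $\hat I-I$ in the first case and $I-\hat I$ in the second.

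Fix $\eta>0$ and a nonrandom $g_0\in\mathcal B$ with $\bar g_0\ge\sup_{\mathcal B}\bar g-\eta$. The first bracket is at most $\sup_{\mathcal G_{\mathcal V}}(\hat g-\bar g)$. The second is at least $\hat g_0-\bar g_0-\eta$. Therefore

$$D\le\eta+\sup_{h\in\mathcal H}(\hat h-\bar h),\qquad\text{where }\mathcal H=\{g-g_0:g\in\mathcal G_{\mathcal V}\}.$$

This class is bounded by $2B$. It satisfies $\mathfrak R_N^+(\mathcal H)=\mathfrak R_N^+(\mathcal G_{\mathcal V})$, because $\sum_i\sigma_ig_0(z_i)$ has mean zero. By Lemma 1,

$$\Pr\Big(D>\eta+2\mathfrak R_N^+(\mathcal G_{\mathcal V})+2B\sqrt{2\log(1/\delta)/N}\Big)\le\delta.$$

Let $\eta\downarrow0$, and add the failure probabilities of the two cases. ∎

### A.5 Proof of Theorem 3

For each ordered pair $i\ne j$, apply Lemma 1 to $\mathcal G_{i,j}\cup-\mathcal G_{i,j}$ and to $\mathcal G_j\cup-\mathcal G_j$, each on its own sample. With probability at least $1-2m(m-1)\delta$, all of these bounds hold.

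On that event, every edge weight is estimated to within $\varepsilon$. A spanning tree has $m-1$ edges, so $|C(T)-\hat C(T)|\le(m-1)\varepsilon$ for every $T$. It follows that

$$C(\hat T)\ge\hat C(\hat T)-(m-1)\varepsilon\ge\hat C(T^*)-(m-1)\varepsilon\ge C(T^*)-2(m-1)\varepsilon.\qquad∎$$
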